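# Tree Approximation and Near-Optimal Encoding of Solid Tree-Invariant Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Dahmen, Daubechies, and DeVore constructed a progressive wavelet encoder with the optimal rate on Besov balls above the critical line. We remove the smoothness model from this theorem. Let $K$ be any totally bounded set of periodic functions that is stable under shrinking the moduli of wavelet coefficients and under automorphisms of the dyadic tree. For fixed $1<p<\infty$ and $\eta>0$, one progressive encoder reaches $L_p$ distortion $C\epsilon$ on every such $K$ with at most $1+\eta$ times its Kolmogorov $\epsilon$-entropy in bits, plus a term depending on $K$ only through its radius. The constant $C$ is independent of $K$ and $\epsilon$. To the same precision, we express the entropy through tree and $n$-term approximation. For $p=1$, and for $p=\infty$ under a shift condition, we obtain encoders that attain every power-logarithmic entropy bound of such a class. Applications include Besov balls near and on the critical line.

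*Key Words:* compression; tree approximation; progressive encoding; Kolmogorov entropy.

## 1. INTRODUCTION

Wavelet coders such as that of Shapiro [19] locate the significant coefficients of a function by means of a tree. For which classes of functions is this the best that can be done? Cohen, Dahmen, Daubechies, and DeVore [4] proved that Besov balls strictly above the critical line are among them. We shall show that two symmetries of a class suffice, whatever its smoothness and however fast its entropy grows.

### 1.1. Background and Motivation

We work on the torus $\mathbb T^d$ with a fixed basis of periodized Daubechies wavelets. Logarithms are to base two. The entropy $H_\epsilon(K)$ is the logarithm of the least number of closed balls of radius $\epsilon$ that cover $K$. The best distortion available with $n$ bits is
$$\mathbf D_n(K):=\inf\{\epsilon:H_\epsilon(K)\le n\}.$$

A *progressive pair* consists of an encoder, which assigns an infinite bitstream to each function, and a decoder, which assigns a function to each finite bitstream. Let $R_\epsilon(K)$ be the least $n$ such that, for all $f\in K$, every prefix of length at least $n$ is decoded with error at most $\epsilon$. Clearly $R_\epsilon(K)\ge H_\epsilon(K)$.

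The main result of [4], Theorem 7.1, gives for each $1\le p<\infty$ a pair with $R_\epsilon(U)\le C\epsilon^{-d/s}$ on the unit ball $U$ of $B^s_q(L_\tau)$, provided that
$$\delta:=s-d/\tau+d/p>0.$$
This order is optimal, and the constant depends on $\delta$. The theorem also gives upper bounds on classes $\mathcal B_\lambda(L_p)$, defined by the growth of thresholding trees. An appendix treats $p=\infty$.

Other approximation and coding schemes for Besov balls and related scales are due to Birgé and Massart [2] and to Kerkyacharian and Picard [11]. Donoho [5] showed that, under a tail condition, transform coding attains the optimal *exponent* on solid classes in $L_2$. He also describes asymptotically exact codes designed for individual Besov bodies [6]. Functions with a given order of tree approximation in $L_2$ or $B^0_p(L_p)$ were characterized in [1].

Sharp entropy estimates are known for symmetric and vector-valued sequence spaces [7, 8, 18]. Limiting embeddings [3, 13, 21] and Besov–Morrey spaces [10, 14] have been studied with arguments adapted to each scale. To our knowledge, no earlier encoder is optimal, without logarithmic loss, on all the classes defined next.

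### 1.2. Kolmogorov Entropy of Invariant Classes

An *automorphism* is a bijection of the dyadic cubes that preserves the parent relation. It acts on functions by permuting their wavelet coefficients. We call a totally bounded set $K$ of radius $\rho(K):=\sup_{f\in K}\|f\|>0$ an *invariant class* if it is stable under automorphisms and is *solid*. The latter means that replacing the coefficients of a member by numbers of no larger modulus gives another member.

Balls of Besov, Triebel–Lizorkin, and Besov–Morrey spaces, in their wavelet quasi-norms and with arbitrary weights on the levels, have both symmetries. So do the balls of $\mathcal B_\lambda(L_p)$, and all unions and intersections of such sets.

**THEOREM 1.1.** *Let $1<p<\infty$ and $0<\eta\le1$. There is a progressive pair on $L_p(\mathbb T^d)$ such that, for every invariant class $K$ and every $\epsilon>0$,*
$$R_{C\epsilon}(K)\le(1+\eta)H_\epsilon(K)+|\log\rho(K)|+C. \tag{1.1}$$
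*The pair and the constant $C$ depend only on $d,p,\eta$, and the wavelets.*

The proof identifies the entropy. A *tree* is a finite, possibly empty, set of dyadic cubes that contains the ancestors of its members. Let $N(f,\epsilon)$ be the least size of a tree whose wavelet terms sum to within $\epsilon$ of $f$. Let $k(f,\epsilon)$ be the least number of arbitrarily placed terms that do so. Set
$$\Phi(f,\epsilon):=d\,N(f,\epsilon)+\sum_{i\ge0}k(f,2^i\epsilon). \tag{1.2}$$
Let $t_n(f)$ be the least error of such a sum over a tree with at most $n$ cubes. Writing $K$ in place of $f$ means taking the supremum over $f\in K$.

**THEOREM 1.2.** *For $p,\eta,K,\epsilon$ as in Theorem 1.1, and with $C$ depending on the same parameters,*
$$\Phi(K,C\epsilon)\le H_\epsilon(K)\le(1+\eta)\Phi(K,\epsilon/C). \tag{1.3}$$

The first term of (1.2) counts position bits. The second counts value bits, and is a nonlinear counterpart of Mityagin's formula for ellipsoids [17].

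Both theorems will be proved for every invariant lattice norm on the coefficients. The norms of $L_1$ and $L_\infty$ are not of this kind, and we prove a weaker statement for them. Call $K$ *shift-stable* if, for each $e\in\mathbb Z^d$, moving every coefficient by $e$ places within its level maps $K$ into a multiple of $K$. Besov balls with arbitrary level weights are shift-stable.

**THEOREM 1.3.** *Let $p=1$ or $p=\infty$. There is a progressive pair such that every invariant class $K\subset L_p(\mathbb T^d)$, assumed shift-stable if $p=\infty$, satisfies*
$$t_{Cn}(K)\le C\,\mathbf D_n(K),\qquad R_{C\epsilon}(K)\le C\sum_{i\ge0}H_{2^i\epsilon}(K)+C_K. \tag{1.4}$$
*Here $C$ depends only on $d$, the wavelets, and, if $p=\infty$, the constants of shift-stability. In particular, any bound $H_\epsilon(K)=O(\epsilon^{-\sigma}|\log\epsilon|^\theta)$ as $\epsilon\to0$, with $\sigma>0$, also holds for $R_\epsilon(K)$.*

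### 1.3. Organization of Material

Section 2 passes to sequence spaces, and Section 3 proves the lower bound in (1.3). The encoder is described in Section 4 and analyzed in Section 5. Section 6 applies the results near and on the critical line, where thresholding can lose a power of $n$. Section 7 discusses domains and limitations. Theorem 1.3 is proved in the Appendix.

## 2. WAVELET DECOMPOSITIONS AND INVARIANT NORMS

Let $\psi^0,\psi^1$ be a real $C^1$ Daubechies scaling function and wavelet, both with support $[0,\ell]$. Let $\psi^v$, $v\in\{0,1\}^d$, be their tensor products. An *index* is a pair $\lambda=(I,v)$, where $I=I_\lambda=2^{-j}(m+[0,1)^d)$ is a dyadic cube of level $j\ge0$ in $[0,1)^d$, and $v\ne0$ unless $j=0$. The function $\psi_\lambda$ is the periodization of $2^{jd/p}\psi^v(2^j\cdot-m)$.

We identify $f=\sum a_\lambda\psi_\lambda$ with the real sequence $a$. Automorphisms act by $\pi(I,v)=(\pi I,v)$. We write $a\mathbf 1_\Lambda$ for the restriction of $a$ to $\Lambda$, where a set of cubes stands for all the indices it carries. The smallest tree containing the cubes of $\Lambda$ is $\mathcal T(\Lambda)$.

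A *lattice norm* is a norm on sequences, allowed to be infinite but finite on finitely supported ones, such that
$$|a|\le|b|\ \Rightarrow\ \|a\|\le\|b\|,\qquad \|a\|=\sup_{F\text{ finite}}\|a\mathbf 1_F\|. \tag{2.1}$$
The second property extends the triangle inequality to countable sums and expectations. The norm is *invariant* if $\|a\circ\pi\|=\|a\|$ for all automorphisms $\pi$. The main example is
$$\|a\|_{X_p}:=\Big\|\Big(\sum_\lambda a_\lambda^2|I_\lambda|^{-2/p}\chi_{I_\lambda}\Big)^{1/2}\Big\|_{L_p},\qquad1\le p<\infty.$$
It is invariant because automorphisms preserve the distribution of the square function. We use the standard estimates [16, 20]
$$\|f\|_{L_p}\asymp\|a\|_{X_p}\quad(1<p<\infty),\qquad\|f\|_{L_1}\le C\|a\|_{X_1}. \tag{2.2}$$
The sequence norms of BMO, and of Besov and Triebel–Lizorkin spaces with exponents at least one, are also invariant lattice norms.

The definitions of Section 1 make sense for any lattice norm. By (2.2), it suffices to prove Theorems 1.1 and 1.2 for invariant lattice norms.

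## 3. TREE APPROXIMATION IS CONTROLLED BY ENTROPY

A *random automorphism* is obtained by permuting the children of each cube uniformly and independently.

**LEMMA 3.1.** *If $\mathcal T,\mathcal T'$ are trees and $\mathcal T$ has at most $k$ leaves, then*
$$\mathbb P(\pi\mathcal T=\mathcal T')\le2^{-d(\#\mathcal T-2k)}.$$

*Proof.* At least $\#\mathcal T-2k$ cubes have exactly one child in $\mathcal T$. Reveal $\pi$ level by level. For each such cube $I$, the image $\pi I$ must have exactly one child in $\mathcal T'$, and the child of $I$ must be sent to it. Each of these requirements has conditional probability at most $2^{-d}$. ∎

**THEOREM 3.2.** *Let $K$ be an invariant class for an invariant lattice norm, and let $C_0:=2^{2d+9}$. Then $\Phi(K,C_0\epsilon)\le H_\epsilon(K)$ for all $\epsilon>0$.*

*Proof.* Fix $a\in K$ and put $H:=H_\epsilon(K)$. Let $\pi$ be a random automorphism. Let the $u_\lambda$ be uniform on $[1/2,1]$, independent of each other and of $\pi$. Since $(ua)\circ\pi^{-1}\in K$, an optimal cover has a center $c$ for which the event
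$$\mathcal E:=\{\|ua-c\circ\pi\|\le\epsilon\}$$
has probability at least $2^{-H}$.

Write $\mathbb E'$ for expectation conditional on $\mathcal E$. Put $A:=2^{2d+7}$ and
$$\Delta_\lambda:=\mathbb E'|u_\lambda a_\lambda-c_{\pi\lambda}|,\qquad S_i:=\{\lambda:|a_\lambda|>2^iA\Delta_\lambda\},\quad i\ge0.$$
Then $\|\Delta\|\le\epsilon$, and $\Delta_\lambda>0$ whenever $a_\lambda\ne0$. By (2.1),
$$\|a-a\mathbf 1_{S_i}\|\le2^iA\epsilon. \tag{3.1}$$

We first account for the values. Let $F\subset S_0$ be finite, and let $\mathcal F\supset\mathcal E$ be an event depending only on $\pi$. Define
$$Y:=\frac{\mathbf 1_{\mathcal F}}{\mathbb P(\mathcal F)}\prod_{\lambda\in F}\frac{|a_\lambda|}{4\Delta_\lambda}\exp\Big(-\frac{|u_\lambda a_\lambda-c_{\pi\lambda}|}{\Delta_\lambda}\Big).$$
Given $\pi$, the factors of the product are independent. Each has mean at most one, since the density of $u_\lambda a_\lambda$ is at most $2/|a_\lambda|$. Hence $\mathbb EY\le1$ and $\mathbb E'Y\le2^H$. As in Shannon's lower bound in rate distortion theory, Jensen's inequality gives
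$$H\ge\mathbb E'\log Y=\log\frac1{\mathbb P(\mathcal F)}+\sum_{\lambda\in F}\log\frac{|a_\lambda|}{4e\Delta_\lambda}.$$
If $\lambda$ lies in exactly $n$ of the sets $S_i$, its term is at least $n-1+\log A-4=n+2d+2$. Thus $k:=\#S_0$ is finite. Taking $F=S_0$, we obtain
$$H\ge\log\frac1{\mathbb P(\mathcal F)}+\sum_{i\ge0}\#S_i+(2d+2)k. \tag{3.2}$$

We now choose $\mathcal F$ to account for the positions. Fix $(\pi_0,u_0)\in\mathcal E$ and set $\Gamma:=\pi_0S_0$. By invariance and (3.1),
$$\|c\mathbf 1_{\Gamma^c}\|=\|(c\circ\pi_0)\mathbf 1_{S_0^c}\|\le(A+1)\epsilon.$$
For any $(\pi,u)\in\mathcal E$, the bound $u\ge1/2$ then gives $\|a\mathbf 1_{\pi^{-1}\Gamma^c}\|\le2(A+2)\epsilon$. The set $M:=S_0\cap\pi^{-1}\Gamma$ therefore satisfies
$$\|a-a\mathbf 1_M\|\le(3A+4)\epsilon\le C_0\epsilon,$$
so that $\#\mathcal T(M)\ge N:=N(a,C_0\epsilon)$.

We may thus take for $\mathcal F$ the event that $\pi$ maps some $M\subset S_0$ with $\#\mathcal T(M)\ge N$ into $\Gamma$. There are at most $4^k$ choices of $M$ and its image. Lemma 3.1 gives $\mathbb P(\mathcal F)\le4^k2^{-d(N-2k)}$, and (3.2) becomes $H\ge dN+\sum_i\#S_i$. By (3.1), the right side is at least $\Phi(a,C_0\epsilon)$. ∎

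## 4. A UNIVERSAL ENCODING ALGORITHM

Fix a lattice norm, not necessarily invariant, and let $X^0$ be the closure of the finitely supported sequences. When the norm is invariant, Theorem 3.2 shows that $X^0$ contains every invariant class. Outside $X^0$ the encoder may be defined arbitrarily.

Choose an integer $L\ge2$ with
$$(4\log L+d+12)/L\le\eta, \tag{4.1}$$
and put $\epsilon_m:=2^{-Lm}$ for $m\in\mathbb Z$.

Given $a\in X^0$, choose sets $F_m$ and trees $\mathcal T_m$ attaining $k(a,\epsilon_m)$ and $N(a,\epsilon_m)$. These need not be nested or compatible with one another. We repair both defects by intersecting:
$$\Lambda_m:=\bigcap_{i\ge m}(F_i\cap\mathcal T_i).$$
Then $\Lambda_{m-1}\subset\Lambda_m$, and
$$\#\Lambda_m\le k(a,\epsilon_m),\qquad\#\mathcal T(\Lambda_m)\le N(a,\epsilon_m),\qquad\|a-a\mathbf 1_{\Lambda_m}\|\le2\sum_{i\ge m}\epsilon_i\le3\epsilon_m. \tag{4.2}$$

The quantization steps come from Lozanovskii's factorization [15]. For a finite set $\Lambda$, let $w=w^\Lambda$ be the positive vector on $\Lambda$ that maximizes $\prod w_\lambda$ subject to $\|w\|\le1$. For $x\ne0$ supported on $\Lambda$, differentiate $\sum\ln w_\lambda$ along the segment from $w$ to $|x|/\|x\|$. The derivative at $w$ is nonpositive, so
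$$\sum_{\lambda\in\Lambda}|x_\lambda|/w_\lambda\le\#\Lambda\,\|x\|. \tag{4.3}$$
The vector $w^\Lambda$ is determined by $\Lambda$ and need not be transmitted.

### The Encoder

Let $\kappa\ge0$ be the least integer with $\|a\|\le\epsilon_{-\kappa}$. Then $\Lambda_{-\kappa}=\emptyset$. The bitstream starts with $\kappa$ ones and a zero. It continues with the stages $m=1-\kappa,2-\kappa,\dots$, each of which has two parts.

*The position bitstream.* Both parties keep a current tree, whose cubes are numbered in order of arrival. Before the first stage it consists of the root, numbered $0$. The *anchor* of an index is the smallest cube of the current tree containing its cube.

Among the unsent indices of $\Lambda_m\setminus\Lambda_{m-1}$, take one whose anchor has the smallest number. Send a one, followed by:

- the increment $x$ of the anchor number over the previous one in this stage, starting from $0$;
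- the number $y$ of generations from the anchor to the cube;
- the path to the cube, in $dy$ bits, and the type $v$, in $d$ bits.

Add the path to the current tree and repeat. Anchors can move only to new cubes, so $x\ge0$. The integers $x,y$ are written in Elias's self-delimiting code, which uses at most $1+2\log(1+x)$ bits for $x$. When no index remains, send a zero.

*The coefficient bitstream.* Starting from $g_{-\kappa}:=0$, we construct $g_m$, supported on $\Lambda_m$, with
$$\|a-g_m\|\le4\epsilon_m. \tag{4.4}$$
Let $r:=(a-g_{m-1})\mathbf 1_{\Lambda_m}$ and $w:=w^{\Lambda_m}$. On $\Lambda_m$ put
$$z_\lambda:=\Big\lfloor\frac{|r_\lambda|}{\epsilon_mw_\lambda}\Big\rfloor,\qquad g_m:=g_{m-1}+\epsilon_m\operatorname{sign}(r)\,z\,w.$$
The error on $\Lambda_m$ is at most $\epsilon_mw$ in each coordinate. With (4.2), this proves (4.4).

For each $\lambda\in\Lambda_m$, in order of arrival, send the sign, the last $L$ binary digits of $z_\lambda$, and then $\lfloor2^{-L}z_\lambda\rfloor$ ones and a zero (a Golomb code). Since $\|r\|\le2^{L+2}\epsilon_m$, inequality (4.3) gives $\sum2^{-L}z_\lambda\le4\#\Lambda_m$. This part thus has at most $(L+6)\#\Lambda_m$ bits.

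### The Decoder

All fields are self-delimiting. From a prefix, the decoder recovers $\Lambda_m$, $w^{\Lambda_m}$, and $g_m$ for each completed stage. It returns the last $g_m$, or $0$ if no stage is complete.

## 5. PERFORMANCE OF THE ENCODER

**THEOREM 5.1.** *Let $C_1:=4^{L+1}$. For any lattice norm, any $K\subset X^0$ with $0<\rho(K)<\infty$, and any $\epsilon>0$,*
$$R_{C_1\epsilon}(K)\le(1+\eta)\Phi(K,\epsilon)+|\log\rho(K)|+2,\qquad H_{C_1\epsilon}(K)\le(1+\eta)\Phi(K,\epsilon).$$

*Proof.* Choose $M$ with $\epsilon_{M+2}<\epsilon\le\epsilon_{M+1}$, and let $a\in K$. Once stage $M$ is complete, the error stays below $4\epsilon_M\le C_1\epsilon$. If $M\le-\kappa$, this holds for every prefix. Otherwise we count the bits through stage $M$.

Put $N:=N(a,\epsilon_M)$ and $S:=\sum_{m\le M}\#\Lambda_m$. By (4.2), the lengths $y$ sum to at most $N$ over all stages, and the increments $x$ sum to at most $N$ within each stage. We use
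$$\log(1+x)\le\log t+2x/t,\qquad t\ge1.$$
Take $t=L$ for the lengths, and $t=L2^{M-m+1}$ for the increments in stage $m$. An index introduced in stage $m$ is counted $M-m+1$ times in $S$. Apart from their final zeros, the position bitstreams therefore use at most
$$(d+8/L)N+(4\log L+d+5)S$$
bits. The coefficient bitstreams use at most $(L+6)S$ bits. By (4.2) and monotonicity,
$$LS\le\sum_{m\le M}\sum_{i=1}^Lk(a,2^{-i}\epsilon_m)=\sum_{i\ge0}k(a,2^i\epsilon_{M+1}).$$
In view of (4.1), these contributions total at most $(1+\eta-1/L)\Phi(K,\epsilon)$.

The header and the final zeros use $M+1+2\kappa$ bits. Write $\rho:=\rho(K)$. Since $k(b,t)\ge1$ for $t<\|b\|$, we have
$$\Phi(K,\epsilon)\ge\log(\rho/\epsilon_{M+1})=\log\rho+L(M+1).$$
Also $\kappa\le1+\max(0,\log\rho)/L$. Hence
$$M+1+2\kappa\le(\Phi(K,\epsilon)+|\log\rho|)/L+2,$$
which proves the first inequality.

If $\rho=1$, then $\kappa=0$ and no additive term appears. The second inequality follows in this case from $H\le R$, and in general by scaling. ∎

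*Proof of Theorems 1.1 and 1.2.* Theorems 3.2 and 5.1 give (1.3), and also
$$R_{C_1C_0\epsilon}(K)\le(1+\eta)H_\epsilon(K)+|\log\rho(K)|+2.$$
This holds for every invariant lattice norm, with constants depending only on $d$ and $\eta$. Now use (2.2). ∎

**COROLLARY 5.2.** *For an invariant class in an invariant lattice norm, $t_n(K)\le C_0\mathbf D_n(K)$. Conversely, suppose that $t_n(K)\le B(n+1)^{-\sigma}\log^\theta(n+2)$ for all $n\ge0$, where $\sigma>0$. Then $\mathbf D_n(K)$ obeys the same bound with $CB$ in place of $B$. The constant $C=C(d,\sigma,\theta)$ is locally bounded.*

*Proof.* The first claim follows from Theorem 3.2. For the second, take $B=1$. Then $N(K,\epsilon)\le C\epsilon^{-1/\sigma}\log^{\theta/\sigma}(2+1/\epsilon)$. Since $k\le2^dN$, summation in (1.2) gives the same bound for $\Phi(K,\epsilon)$. Apply Theorem 5.1 and invert. ∎

## 6. BESOV CLASSES NEAR AND ON THE CRITICAL LINE

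Fix $1<p<\infty$, $0<\tau<p$, and $0<q\le\infty$. Put
$$\alpha:=\frac1\tau-\frac1p,\qquad\gamma:=\frac1q-\frac1p,\qquad\beta:=\min(\alpha,\gamma),\qquad\omega:=2\alpha-\beta.$$
Let $r_j$ be the $\ell_\tau$ quasi-norm of the coefficients of $a$ on level $j$. Given weights $W_j$, set
$$U:=\{a:\|(W_jr_j)_{j\ge0}\|_{\ell_q}\le1\}.$$
For $W_j=2^{j\delta}$ this is the wavelet ball of $B^s_q(L_\tau)$ with $s=d\alpha+\delta$. For $W_j=(j+1)^b$ it lies on the critical line and has logarithmic smoothness $b$.

**THEOREM 6.1.** *Let the distortion be measured in $L_p$.*

(i) *If $W_j=2^{j\delta}$, $0<\delta\le1$, and $n\ge\delta^{-2}$, then $\mathbf D_n(U)\asymp\delta^{-\omega}n^{-s/d}$, with constants independent of $n$ and $\delta$.*

(ii) *If $W_j=(j+1)^b$ with $b>\max(0,-\gamma)$, then, as $n\to\infty$,*
$$\mathbf D_n(U)\asymp\begin{cases}n^{-b},&b\le\beta,\\ n^{-(b+\beta)/2},&\beta<b<\omega,\\ n^{-\alpha}(\log n)^{\alpha-\beta},&b=\omega,\\ n^{-\alpha}(\log n)^{\omega-b},&b>\omega.\end{cases}$$

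*The same estimates hold for $t_n(U)$.*

By Theorem 1.1, one encoder attains all these orders. Part (i) determines how the constants in Corollaries 4.2 and 7.2 of [4] must depend on $\delta$. Part (ii) belongs to the study of limiting embeddings [3, 8, 13, 21], and we claim no priority for its individual cases.

We use the norm of $X_p$ and Franke's embedding in its sequence form [22]:
$$\|a\|_{X_p}\le C\|(r_j)\|_{\ell_p}. \tag{6.1}$$

**LEMMA 6.2.** *Let $\tau\le\mu<p$, $\zeta:=1/\mu-1/p$, $n\ge1$, and $j_0:=\lfloor(\log n)/d\rfloor$. Then*
$$t_{3n}(a)\le Cn^{-\zeta}G,\qquad G:=\|((j-j_0)^\zeta r_j)_{j>j_0}\|_{\ell_\mu}.$$

*Proof.* Assume $0<G<\infty$. Put $\theta:=Gn^{-1/\mu}$ and $\theta_j:=\theta(j-j_0)^{1/p}$. Keep the cubes of level at most $j_0$, of which there are at most $2n$. On level $j>j_0$, keep each cube carrying a coefficient of modulus above $\theta_j$, together with its ancestors. This adds at most $\sum(j-j_0)(r_j/\theta_j)^\mu=n$ cubes.

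By (6.1), the levels with $r_j\le\theta_j$ contribute at most $C\sum\theta_j^{p-\mu}r_j^\mu$ to the $p$th power of the error.

On each remaining level, let $y_j:=\sum|a_\lambda||I_\lambda|^{-1/p}\chi_{I_\lambda}$, summed over the discarded indices. Then $y_j\le h_j:=2^d2^{jd/p}\theta_j$, and $h_{j+1}\ge2^{d/p}h_j$. Define $Z$ pointwise by $Z^p:=\sum h_j^{p-\tau}y_j^\tau$. Since
$$y_j\le\min\big(h_j,\ Z(Z/h_j)^{p/\tau-1}\big),$$
two geometric sums give $\sum y_j\le CZ$. As $r_j>\theta_j$ on these levels,
$$\Big\|\sum y_j\Big\|_{L_p}^p\le C\sum\theta_j^{p-\tau}r_j^\tau\le C\sum\theta_j^{p-\mu}r_j^\mu.$$
Finally, $\sum_{j>j_0}\theta_j^{p-\mu}r_j^\mu=\theta^pn=(n^{-\zeta}G)^p$. ∎

*Proof of Theorem 6.1.* By Corollary 5.2, it suffices to estimate $t_n(U)$. The upper bounds below also show that $U$ is totally bounded. Small $n$ cause no difficulty, since all coefficients are at most one in modulus.

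*Upper bounds.* For (i), use Lemma 6.2 with $\mu=\tau$. Hölder's inequality gives
$$G\le2^{-j_0\delta}\|(i^\alpha2^{-i\delta})_{i\ge1}\|_{\ell_{1/(\alpha-\beta)}}\le Cn^{-\delta/d}\delta^{-\omega}.$$

For (ii), we approximate groups of levels separately and take the union of the trees. On the levels $j\le\sqrt n$, the lemma with $\mu=\tau$ gives the error
$$Cn^{-\alpha}\|(j^{\alpha-b})_{j_0<j\le\sqrt n}\|_{\ell_{1/(\alpha-\beta)}}.$$
This is $O(n^{-(b+\beta)/2})$ for $b<\omega$, and has the stated order for $b\ge\omega$.

If $\beta\le0$, the higher levels have norm $O(n^{-(b+\beta)/2})$, by (6.1) and Hölder's inequality. If $\beta>0$, apply the lemma with $\zeta=\beta$ to the levels $\sqrt n<j\le n$. The error is at most $C\max(n^{-b},n^{-(b+\beta)/2})$. The levels $j>n$ then have norm $O(n^{-b})$ by (6.1). Adding these bounds proves the upper estimates.

*Lower bounds.* Let $m,h,J$ be positive integers with $h\le J$. Choose $mh$ distinct cubes of a level $l$. Select a descendant of each, so that $m$ descendants lie on each of the levels $l+J+1,\dots,l+J+h$. Give each one a single coefficient of size $W_{l+2J}^{-1}h^{-1/q}m^{-1/\tau}$. The resulting sequence lies in $U$.

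The selected cubes are disjoint, and each has at least $J$ ancestors of its own. A tree with at most $mhJ/2$ cubes misses at least half of them. Hence
$$t_n(U)\ge2^{-1/p}W_{l+2J}^{-1}h^{-\gamma}m^{-\alpha}\qquad\text{if }2n\le mhJ. \tag{6.2}$$

When $J^2\le4n$, take $h=J$ if $\gamma<\alpha$, and $h=1$ otherwise. Take $m=\lceil2n/(hJ)\rceil$ and the least possible $l$, so that $2^{ld}\le Cn$. Then
$$t_n(U)\ge cW_{l+2J}^{-1}J^\omega n^{-\alpha}.$$
The choice $J=\lceil1/\delta\rceil$ proves (i). The choices $J=\lceil\sqrt n\rceil$ and $J=\lceil\log n\rceil$ give the second and fourth lines of (ii). The first line follows from (6.2) with $m=h=1$ and $J=2n$.

Only the case $b=\omega$, $\gamma<\alpha$ remains. Let $J$ run through the $\nu\asymp\log n$ powers of $4$ in $[n^{1/4},n^{1/3}]$. For each, use the construction with $h=J$ and $m=\lceil4n/(\nu J^2)\rceil$. Choose all starting cubes distinct, on a common level $l\asymp\log n$. The constructions occupy different levels, so their sum multiplied by $\nu^{-1/q}$ lies in $U$.

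For at least half of the values of $J$, a tree with $n$ cubes has at most $2n/\nu$ cubes below the corresponding starting cubes. Since $b+\gamma=2\alpha$, each such value leaves an error of at least $c\nu^{\alpha-1/q}n^{-\alpha}$. The cubes are disjoint, so these errors add in $\ell_p$ to at least $c\nu^{\alpha-\gamma}n^{-\alpha}$. ∎

*Remark 6.3.* The thresholding trees of [4] cannot attain these rates in general. Take $q=\tau$ and $0<b\le\alpha$, so that $\mathbf D_n(U)\asymp n^{-b}$. Put one coefficient of size $h=cn^{-b}$ on level $n$. Put $m\asymp(n/\log n)^{b\tau}$ more of the same size on distinct cubes of a level comparable to $\log n$. For small $c$, this sequence lies in $U$. Every thresholding tree with at most $n$ cubes is empty, so its error is at least
$$hm^{1/p}\asymp n^{-b(1-\tau/p)}(\log n)^{-b\tau/p}.$$

## 7. DISCUSSION AND CONCLUSION

Neither symmetry can be omitted from Theorem 1.1. The segments spanned by single normalized wavelets are solid and all have the same entropy. Normalized sequences that are constant on one level and zero elsewhere form invariant singletons. In each case there are infinitely many uniformly separated functions, and no decoder can approximate them all from a bounded number of bits.

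The torus is not essential for optimal orders. Let $\Omega\subset\mathbb T^d$ be open and nonempty; after a dilation, any bounded domain qualifies. Choose a cube $Q$ such that the wavelets with $I_\lambda\subseteq Q$ are supported in $\Omega$. Let $K_Q$ consist of the members of $K$ that use only those wavelets. Every $f\in K$ is the sum of a coarse part, lying in a fixed finite-dimensional space, and $1/|Q|$ fixed translates of members of $K_Q$. Hence, with $M$ independent of $K$ and $\epsilon$,
$$H_{M\epsilon}(K)\le M\,H_\epsilon(K|_\Omega,L_p(\Omega))+M\log(2+\rho(K)/\epsilon).$$
Thus encoding an extension, as in [4], gives bounds in terms of the entropy on $\Omega$, with a constant in place of $1+\eta$ and this logarithmic term added.

Some limitations should be stated. The encoder depends on $p$, as does that of [4]. Because the radius changes by a constant factor, (1.3) does not give the asymptotic constant of an entropy with power growth. We have also not analyzed the running time, whereas the thresholding encoder of [4] is fast.

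## APPENDIX

### A. The Cases $p=1$ and $p=\infty$

Let $K$ be as in Theorem 1.3, and put $H:=H_\epsilon(K,L_p)$. We shall exhibit a lattice norm $X$, independent of $K$, such that $\|f\|_{L_p}\le C\|a\|_X$ and
$$N(a,C\epsilon)_X\le CH,\qquad a\in K. \tag{A.1}$$
This gives the first inequality in (1.4). It also shows that $K$ is a bounded subset of $X^0$ and that $\Phi(K,C\epsilon)_X\le C\sum_iH_{2^i\epsilon}(K,L_p)$. Theorem 5.1 then gives the second inequality.

It suffices to prove bounds like (A.1) for finitely supported $a$. Indeed, there are only finitely many trees of a given size. One of them therefore serves for infinitely many truncations of $a$ by level, and (2.1) applies.

#### A1. Recovering Positions

Fix an integer $r$ with $2^r\ge8\ell$. A further lower bound on $r$, depending only on $d$ and the wavelets, is imposed in A3. For a cube $Q$, let $Q^\circ$ be its descendant $r$ generations down whose lower corner is the center of $Q$. An index is *below* $Q$ if $I_\lambda\subseteq Q$. For a finite wavelet sum $g$, let $g_Q$ be its part below $Q$.

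If all nonzero coefficients of $g$ below $Q$ are below $Q^\circ$, then
$$\operatorname{supp}g_Q\subset Q,\qquad\|g_Q\|_{L_p}\le C\|g\|_{L_p(Q)}. \tag{A.2}$$
To see this, let $j$ be the level of $Q^\circ$ and $P_j$ the projection onto the levels less than $j$. The function $g_Q$ is supported in the concentric cube $\frac12Q$ and agrees there with $g-P_jg$. The kernel of $P_j$ is bounded by $C2^{jd}$ and vanishes at sup-norm distances above $\ell2^{-j}$. This proves (A.2).

Let $\Lambda$ be a set of $k\ge1$ cubes, and let $\mathcal T:=\mathcal T(\Lambda)$. Call a cube of $\mathcal T$ *special* if it belongs to $\Lambda$ or has at least two children in $\mathcal T$. There are at most $2k$ special cubes. The other cubes form at most $2k$ chains, each ending just above a special cube $J$.

If such a chain has at least $2r$ cubes, call the $r$th ancestor $Q$ of $J$ a *gate*. Call $\pi$ *centered* if $\pi J=(\pi Q)^\circ$ for every gate. A random automorphism is centered with probability at least $2^{-2drk}$.

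**LEMMA A.1.** *Let numbers $\mu_Q\ge0$ be attached to the gates. Suppose that for each centered $\pi$ there is a finite wavelet sum $f_\pi\in K$, depending only on $\pi|_{\mathcal T}$, such that:*

(a) *its nonzero coefficients lie in a tree with at most $k$ leaves;*

(b) *for each gate $Q$, those below $\pi Q$ are below $(\pi Q)^\circ$, and $\|(f_\pi)_{\pi Q}\|_{L_p}\ge\mu_Q$.*

*Then there is a family $\mathcal Q$ of disjoint gates with $\|(\mu_Q)_{Q\in\mathcal Q}\|_{\ell_p}\le C\epsilon$, such that the cubes of $\Lambda$ contained in no member of $\mathcal Q$ generate a tree of size at most $C(H+k)$.*

*Proof.* One ball of the cover contains $f_\pi$ for all $\pi$ in a set $\mathcal E$ of centered automorphisms with probability at least $2^{-H-2drk}$. Fix $\pi_0\in\mathcal E$, let $\Gamma$ be the tree given by (a) for $f_{\pi_0}$, and put $\mathcal T_\pi:=\mathcal T\cap\pi^{-1}\Gamma$.

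A tree with at most $k$ leaves is a disjoint union of at most $k$ descending paths, and a subtree meets each in an initial segment. It therefore has at most $\binom{n+k}k\le C^k2^{n/4}$ subtrees of size $n$. Applying this to $\mathcal T$ and $\Gamma$, and using Lemma 3.1, we get
$$\mathbb P(\#\mathcal T_\pi=n)\le C^k2^{-n/2}.$$
Summing over large $n$ shows that some $\pi\in\mathcal E$ has $\#\mathcal T_\pi\le C(H+k)$.

For this $\pi$, let $\mathcal Q$ consist of the maximal gates not in $\mathcal T_\pi$. If $Q\in\mathcal Q$, then $f_{\pi_0}$ has no nonzero coefficient below $\pi Q$. Apply (A.2) to $f_\pi-f_{\pi_0}$, which has norm at most $2\epsilon$, on the disjoint cubes $\pi Q$. This gives the bound on $(\mu_Q)$.

Finally, consider a chain that meets the tree generated by the remaining cubes of $\Lambda$. Either it has fewer than $2r$ cubes, or its gate lies in $\mathcal T_\pi$. That tree thus has at most $\#\mathcal T_\pi+2k(2r+1)$ cubes. ∎

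#### A2. The Case $p=\infty$

Let $\|a\|_*$ be the supremum of $\sum|a_\lambda|$ along branches of the dyadic tree. We first prove (A.1) for this norm.

Let $s(I)$ be the largest such sum along a path descending from $I$, including $I$. For a large constant $A$, consider the tree $\mathcal S:=\{I:s(I)>A\epsilon\}$. Then $\|a-a\mathbf 1_{\mathcal S}\|_*\le A\epsilon$, and we must bound $\#\mathcal S$.

The coefficient map is bounded from $L_\infty$ to $\ell_\infty$. Theorem 3.2 for $\ell_\infty$ gives a tree $\mathcal S_0$, of size at most $H$, outside which $|a_\lambda|\le C_2\epsilon$. Let $\Lambda$ be the set of leaves of $\mathcal S$ not in $\mathcal S_0$, and put $k:=\#\Lambda$. Then $\mathcal S\subset\mathcal S_0\cup\mathcal T(\Lambda)$, and we may assume $k\ge1$.

For each $v$, choose $\xi_v\in(0,1)^d$ with rational coordinates of odd denominator and $\psi^v(\xi_v)\ne0$. Under doubling modulo one, these points have a common period $P$, and their orbits avoid the boundary of the unit cube.

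From each $I\in\Lambda$ descends a path whose sum exceeds $A\epsilon$. Discard its first $r'$ levels. Among the other coefficients, keep a single type $v$ and a single residue class of levels modulo $P$. These can be chosen so that the retained moduli sum to at least $A'\epsilon$, where
$$A':=(A-2^dr'C_2)/(2^dP).$$

Given $\pi$, choose $x_I\in\pi I$ whose relative position in $\pi I$ lies on the orbit of $\xi_v$, and whose relative position in its cubes on the retained levels is $\xi_v$. Modify $\pi$ below $I$ so that the path is sent toward $x_I$, and replace the retained coefficients by their moduli. For $r'$ large, depending only on $d$ and the wavelets, the resulting function $f_{\pi,I}$ is supported in $\pi I$. Moreover, $|f_{\pi,I}(x_I)|\ge cA'\epsilon$.

All $2^k$ sums $\sum_{I\in\Lambda}\pm f_{\pi,I}$ belong to $K$. For large $A$ their mutual distances exceed $2\epsilon$, so $k\le H$. Now apply Lemma A.1 to $f_\pi:=\sum_If_{\pi,I}$, with $\mu_Q=cA'\epsilon$. For large $A$ the family $\mathcal Q$ must be empty. Hence $\#\mathcal T(\Lambda)\le CH$, as required.

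To account for overlapping supports, let $E:=\{0,\dots,\ell-1\}^d$. For a cube $I$ of level $j$, write $I_e:=I-2^{-j}e$ and $a^e_{(I,v)}:=a_{(I_e,v)}$. The lattice norm
$$\|a\|_X:=\max_{e\in E}\|a^e\|_*$$
satisfies $\|f\|_{L_\infty}\le C\|a\|_X$. By shift-stability, each $a^e$ has a tree $\mathcal S_e$ of size at most $CH$ with error at most $C\epsilon$ in $\|\cdot\|_*$. The cubes $I_{e'}$, with $I\in\bigcup_e\mathcal S_e$ and $e'\in E$, form a tree of size at most $\ell^{2d}CH$. It approximates $a$ to within $C\epsilon$ in $X$. This proves (A.1). ∎

#### A3. The Case $p=1$

We take $X=X_1$ and use three facts.

First, $\|\mathbf 1_F\|_X\ge c\#F$ for finite $F$. Indeed, at each point the sum $\sum_{\lambda\in F}|I_\lambda|^{-1}\chi_{I_\lambda}$ is at most a constant times its largest term. Consequently the $i$th largest modulus $b_i^*$ of a sequence $b$ is at most $C\|b\|_X/i$, and
$$\|b\|_{\ell_2}^2\le C\|b\|_{\ell_\infty}\|b\|_X. \tag{A.3}$$

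Second, replacing each $\chi_{I_\lambda}$ in the definition of $X_1$ by the indicator of a subset of $I_\lambda$, of at least a fixed proportion of its measure, gives an equivalent norm [9, Proposition 2.7]. On levels $j$ with $2^j\ge\ell$, we have $|\psi_\lambda|\ge c_0/|I_\lambda|$ on a subset of $I_\lambda$ of measure $c_0|I_\lambda|$. Let $b$ be finitely supported on these levels, and let $B$ be a set that omits at most $c_0|I_\lambda|/2$ of each cube carrying $b$. For random signs $\sigma_\lambda$, Khintchine's inequality then gives
$$\mathbb E\int_B\Big|\sum\sigma_\lambda b_\lambda\psi_\lambda\Big|\ge c_1\|b\|_X. \tag{A.4}$$
For $B=\mathbb T^d$ no restriction on levels is needed, since the finitely many coarse coefficient functionals are bounded on $L_1$. We require $2^{-rd}\le c_0/2$.

Third, let $\phi$ be convex and $G$-Lipschitz for the Euclidean norm. Talagrand's inequality [12, Chapter 4] states that
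$$\mathbb P(|\phi(\sigma)-\mathbb E\phi(\sigma)|\ge t)\le C\exp(-ct^2/G^2).$$

If $H=0$, then $\rho(K)\le\epsilon$ by symmetry, and (A.4) gives (A.1). We may therefore assume $H\ge1$.

*Reduction to $CH$ coefficients.* Let $b\in K$ be finitely supported. For some center $g$ of the cover, the function $\phi(\sigma):=\|\sum\sigma_\lambda b_\lambda\psi_\lambda-g\|_{L_1}$ is at most $\epsilon$ with probability at least $2^{-H}$. It is convex and $C\|b\|_{\ell_2}$-Lipschitz. By symmetry and (A.4), its mean is at least $c\|b\|_X$. Thus $\|b\|_X\le C\epsilon+C\sqrt H\,\|b\|_{\ell_2}$, and (A.3) yields
$$\|b\|_X\le C(\epsilon+H\|b\|_{\ell_\infty}). \tag{A.5}$$

Let $n:=\lceil C_3H\rceil$, with $C_3$ large. Apply (A.5) to the $n$ largest coefficients of $a$, each reduced to $a_n^*$. The first fact gives $na_n^*\le C\epsilon$. Applied to the other coefficients, (A.5) shows that their norm is at most $C\epsilon$. We may thus assume that $a$ is carried by a set $\Lambda$ of $k$ cubes, with $1\le k\le CH$.

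*Positions.* Let $\pi$ be centered, and let $a_Q$ be the part of $a$ below $Q$. We choose signs in $f_\pi:=\sum\sigma_\lambda a_\lambda\psi_{\pi\lambda}$ so that
$$\|(f_\pi)_{\pi Q}\|_{L_1}\ge c_1\|a_Q\|_X\qquad\text{for every gate }Q. \tag{A.6}$$
We proceed from the smallest gates upward. Let $Q'$ run through the maximal gates strictly inside $Q$, and put $b:=a_Q-\sum a_{Q'}$.

The top cubes of the chains of the $Q'$ are disjoint, and each lies at least $r$ generations above its gate. A cube carrying $b$ that meets some $Q'$ contains the corresponding top cube. Hence the $Q'$ cover at most the fraction $2^{-rd}$ of any cube carrying $b$.

By (A.4), there are signs for which $g:=\sum\sigma_\lambda b_\lambda\psi_{\pi\lambda}$ satisfies $\int_B|g|\ge c_1\|b\|_X$, where $B:=\pi Q\setminus\bigcup\pi Q'$. Each $(f_\pi)_{\pi Q'}$ is supported in $\pi Q'$, by (A.2). Reversing all its signs if necessary, which preserves the earlier inequalities, we arrange that
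$$\int_{\pi Q'}|g+(f_\pi)_{\pi Q'}|\ge\|(f_\pi)_{\pi Q'}\|_{L_1}\ge c_1\|a_{Q'}\|_X.$$
Adding these integrals and using the triangle inequality in $X$ proves (A.6).

Now apply Lemma A.1 with $\mu_Q=c_1\|a_Q\|_X$. Discarding the coefficients below the gates in $\mathcal Q$ costs at most $C\epsilon$ in $X$. The others lie in a tree of size at most $CH$. This proves (A.1) and completes the proof of Theorem 1.3. ∎
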